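\documentclass{article}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=1in,letterpaper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{A Short Proof of Exponential Decay for Linearized Bregman Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearized Bregman iteration is a two line method for the problem
\[
\min\Big\{\mu\|u\|_1+\frac{1}{2\delta}\|u\|^2 : Au=f,\ u\in R^n\Big\}.
\]
The main theorem of Osher, Mao, Dong and Yin \cite{OMDY} says that,
while the signs of the iterates stay fixed, the iterates approach a
least squares solution on their support and the residual approaches
its least value exponentially. We give a short proof which uses one
orthogonal projection and the expansion of one square. It needs no
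eigenspace decomposition and no passage to a limit, and it gives an
explicit rate on finite as well as infinite time intervals. We also
include brief proofs of the known convergence results for changing
signs.
\end{abstract}

\section{Introduction}

Consider a matrix $A\in R^{m\times n}$, $m<n$, for which $AA^T$ is
invertible, and a vector $f\in R^m$. In compressive sensing a sparse
solution of $Au=f$ is sought by minimizing $\|u\|_1$. Linearized
Bregman iteration solves the regularized problem
\begin{equation}\label{problem}
\min_{u\in R^n}\Big\{\mu\|u\|_1+\frac{1}{2\delta}\|u\|^2 : Au=f\Big\},
\end{equation}
where $\mu,\delta>0$ and $\|\cdot\|$ denotes the Euclidean norm or the
associated operator norm.

In computations the residual of this method alternates between rapid
drops and long plateaus. Osher, Mao, Dong and Yin explained this in
\cite[Theorem 3.4]{OMDY}: between two changes of sign, the iterates
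move exponentially fast toward a least squares solution on the current
support. That theorem is the basis of their ``kicking'' acceleration,
and it is the result we reprove.

The proof in \cite{OMDY} splits the residual along eigenspaces,
constructs a limit, and then shows that the limit is a minimizer. We
choose the minimizer first. The iterates lie in an affine space on
which $A$ is one-to-one, and this space contains exactly one
minimizer. A single constant, which measures this injectivity, then
controls both the error and the decrease of the residual at each step.

Section 2 recalls the algorithm and the earlier analysis. Section 3
contains the main theorem and its complete proof. Section 4, on which
section 3 does not depend, treats changing signs. In section 5 three
small examples show why the statement of \cite{OMDY} has to be read as
we read it.

\section{The Linearized Bregman Iterative Algorithm}

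Starting from $u^0=v^0=0$, the algorithm is
\begin{align}
v^{k+1}&=v^k-A^T(Au^k-f),\label{vstep}\\
u^{k+1}&=\delta\cdot\shrink(v^{k+1},\mu),\label{ustep}
\end{align}
where $\shrink(t,\mu)=\sign(t)\max\{|t|-\mu,0\}$ acts on each entry.
Throughout we assume
\begin{equation}\label{step}
0<\delta<2/\|A\|^2 .
\end{equation}
In \cite{OMDY} this condition is stated in Theorem 3.3 and carried
into the proof of Theorem 3.4.

The method is due to Darbon and Osher and was developed in
\cite{YOGD}. In \cite{COS} it was proved to converge to the solution
of (\ref{problem}), and in \cite{Yin} it was identified with gradient
descent on the dual problem. Lai and Yin \cite{LY} obtained a global
linear rate from a restricted strong convexity inequality; see
\cite{SL} for an approach through error bounds. These results concern
the final limit. They do not describe the intermediate least squares
solutions in \cite[Theorem 3.4]{OMDY}.

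The closest earlier work, apart from \cite{OMDY}, is on Landweber's
iteration \cite{La}. For fixed signs, (\ref{vstep}), (\ref{ustep})
reduce to the recursion (\ref{landweber}) below, which appears in
\cite{OMDY} and is Landweber's iteration for the active columns of
$A$. Its usual analysis goes through the singular value decomposition
and the pseudoinverse, see \cite[Chapter 6]{EHN}. We use two more
elementary ideas, both classical. One is that gradient iterates for
least squares stay in a translate of the row space, see e.g.\
\cite[Section 3.2]{PMPP}. The other is Polyak's \cite{Po}: a lower
bound for the gradient in terms of the excess of the objective turns
descent into geometric decay. Our contribution is the resulting short
proof of the theorem of \cite{OMDY}, in a precise form.

\section{Convergence}

For a sign vector $s\in\{-1,0,1\}^n$ define
\[
S=\{x\in R^n:\sign(x_i)=s_i\ \text{for all } i\},\qquad
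V=\{x\in R^n: x_i=0\ \text{whenever } s_i=0\}.
\]
In \cite{OMDY} these two sets are identified, and the minimization in
the proof is carried out over $V$. We do the same minimization but
keep the names apart, since a minimizer over $S$ need not exist
(section 5). When one does exist, the two minimum values agree,
because $S$ is open in $V$ and $\|Au-f\|^2$ is convex.

Let $Q$ be the coordinate projection onto $V$ and let $B=AQ$, so that
$Bu=Au$ for $u\in V$. Since $\range(B^T)=(\ker B)^\perp$, the matrix
$B$ maps $\range(B^T)$ bijectively onto $\range(B)$. Hence we can fix
$\sigma\in(0,\|A\|]$ with
\begin{equation}\label{sigma}
\|Bh\|\ge\sigma\|h\|\qquad\text{for all } h\in\range(B^T).
\end{equation}
Put $\gamma=\delta(2-\delta\|A\|^2)$ and $q=1-\gamma\sigma^2$. By
(\ref{step}) we have $0<\gamma\|A\|^2\le1$, so $0\le q<1$. The main
theorem is the following.

\begin{theorem}\label{main}
Suppose $u^k\in S$ for all integers $k$ with $T_1\le k\le T_2$, where
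$T_2$ may be infinite. Then there is
$u^*\in\arg\min\{\|Au-f\|^2:u\in V\}$ such that, for these $k$, the
excess $e_k=\|Au^k-f\|^2-\|Au^*-f\|^2$ satisfies
\[
\sigma^2\|u^k-u^*\|^2\le e_k,
\qquad\text{and}\qquad
e_{k+1}\le q\,e_k\quad\text{if } k<T_2 .
\]
In particular, both $e_k$ and $\sigma^2\|u^k-u^*\|^2$ are at most
$q^{k-T_1}e_{T_1}$.
\end{theorem}

\begin{proof}
For $u^k\in S$, (\ref{ustep}) reads $u^k=\delta(Qv^k-\mu s)$. So
(\ref{vstep}) gives
\begin{equation}\label{landweber}
u^{k+1}=u^k-\delta B^T(Bu^k-f),\qquad T_1\le k<T_2 .
\end{equation}
These iterates lie in $X=u^{T_1}+\range(B^T)\subset V$, which $B$ maps
bijectively onto $\range(B)$. Let $u^*$ be the point of $X$ for which
$Bu^*$ is the orthogonal projection of $f$ onto $\range(B)$. Then
$B^T(Bu^*-f)=0$, and by Pythagoras
\[
\|Au-f\|^2=\|Au^*-f\|^2+\|B(u-u^*)\|^2\qquad\text{for all } u\in V .
\]
Thus $u^*$ is a minimizer, and $e_k=\|w^k\|^2$ with $w^k=B(u^k-u^*)$.
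By (\ref{sigma}), $\sigma\|u^k-u^*\|\le\|w^k\|$, which is the first
claim. It also gives
\[
\sigma\|w^k\|^2=\sigma\langle u^k-u^*,B^Tw^k\rangle
\le\|w^k\|\,\|B^Tw^k\|,
\]
so $\|B^Tw^k\|\ge\sigma\|w^k\|$. By (\ref{landweber}),
$w^{k+1}=w^k-\delta BB^Tw^k$. Expanding the square and using
$\|B\|\le\|A\|$, we get
\[
e_{k+1}=e_k-2\delta\|B^Tw^k\|^2+\delta^2\|BB^Tw^k\|^2
\le e_k-\gamma\|B^Tw^k\|^2\le q\,e_k .\qedhere
\]
\end{proof}

The argument in \cite{OMDY} shares with this one the recursion
(\ref{landweber}) and the use of Pythagoras. It also takes a matrix
inequality from the proof of the preceding theorem, decomposes the
residual along the eigenspaces of $AQA^T$, transfers the decay to the
increments $u^{k+1}-u^k$, sums them to get a Cauchy sequence, and
identifies the residual of the limit. None of these steps occurs
above. As $u^*$ is not defined by a limit, the proof applies without
change when $T_2$ is finite, which is the case of interest for
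stagnation. We have not tried to optimize $q$: diagonalizing $BB^T$
would replace it by $\max(1-\delta\lambda)^2$, taken over the nonzero
eigenvalues $\lambda$.

In \cite{OMDY} the word ``exponential'' is explained as convergence of
the ratio of consecutive residuals, although the proof there does not
return to this ratio. A few more lines give this as well.

\begin{theorem}\label{ratio}
If $T_2=\infty$ in Theorem \ref{main}, then $u^k\to u^*\in\overline S$
and $Au^*=f$. Either $u^k=u^*$ for all large $k$, or the ratios
$\|Au^{k+1}-f\|/\|Au^k-f\|$, $k\ge T_1$, are nondecreasing and
converge to a limit which is at most $\sqrt q$.
\end{theorem}

\begin{proof}
Theorem \ref{main} gives $u^k\to u^*$, so $u^*\in\overline S$. The
sequence $v^k$ is bounded, since $|v_i^k|\le\mu+|u_i^k|/\delta$, and
its increments tend to $A^T(f-Au^*)$. This limit must be zero. As
$A^T$ is injective, $Au^*=f$ and $w^k=Au^k-f$.

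If some $w^k$ vanishes, then $u^j=u^*$ for all $j\ge k$. Otherwise,
since $I-\delta BB^T$ is symmetric,
\[
\|w^{k+1}\|^2=\langle w^k,w^{k+2}\rangle\le\|w^k\|\,\|w^{k+2}\| .
\]
So the ratios are nondecreasing, and Theorem \ref{main} bounds them by
$\sqrt q$.
\end{proof}

The boundedness argument here is that of \cite[Theorem 3.1]{OMDY}.
The Cauchy--Schwarz step is familiar from the power method; see
\cite{PWZ} for monotone rates in other gradient algorithms.

Theorem \ref{main} also quantifies the stagnation which kicking
exploits. Summing (\ref{vstep}), we find for $T_1\le k<k+j\le T_2$
\[
\big\|v^{k+j}-v^k-jA^T(f-Au^*)\big\|
=\Big\|\sum_{i=k}^{k+j-1}A^Tw^i\Big\|
\le\frac{\|A\|\sqrt{e_k}}{1-\sqrt q}.
\]
Once $e_k$ is small, $v$ therefore follows a straight line until a
sign changes, with an error bound that does not depend on the length
of the wait.

\section{Convergence with Changing Signs}

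For completeness we now prove the remaining convergence statements of
\cite{OMDY}, in their known unconditional form. Following \cite{Yin},
we pass to the dual variable. For $y\in R^m$ put
\[
U(y)=\delta\cdot\shrink(A^Ty,\mu),\qquad G(y)=y+f-AU(y).
\]
If $y^0=0$ and $y^{k+1}=G(y^k)$, then $v^k=A^Ty^k$ and $u^k=U(y^k)$.
Scalar shrinkage is nondecreasing and $1$-Lipschitz, so
$\langle A^T(y-z),U(y)-U(z)\rangle\ge\|U(y)-U(z)\|^2/\delta$.
Expanding a square again, we obtain
\begin{equation}\label{nonexp}
\|G(y)-G(z)\|^2\le\|y-z\|^2-c\,\|U(y)-U(z)\|^2,
\qquad c=\frac2\delta-\|A\|^2>0 .
\end{equation}
The next theorem contains Theorems 3.1--3.3 of \cite{OMDY}. Its proof
is the standard Fej\'er monotonicity argument.

\begin{theorem}\label{global}
For every $k$,
\[
\|Au^{k+1}-f\|^2\le\|Au^k-f\|^2-c\,\|u^{k+1}-u^k\|^2 .
\]
Moreover, $y^k$ converges to a fixed point $y^*$ of $G$, and $u^k$
converges to the unique solution $\bar u$ of (\ref{problem}).
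\end{theorem}

\begin{proof}
The inequality is (\ref{nonexp}) with $y=y^{k+1}$ and $z=y^k$.

The function $\|U(y)\|^2/(2\delta)-\langle f,y\rangle$ has gradient
$AU(y)-f$. It is coercive, because
$\|U(y)\|\ge\delta(\|A^Ty\|-\mu\sqrt n)$ and $A^T$ is injective. Let
$z$ be a minimizer and put $\bar u=U(z)$. Then $A\bar u=f$ and
$G(z)=z$. By the definition of shrinkage, $A^Tz$ is a subgradient at
$\bar u$ of the strictly convex objective in (\ref{problem}). It is
orthogonal to $\ker A$, so $\bar u$ is the unique solution.

Summing (\ref{nonexp}) with $y=y^k$ shows that $y^k$ is bounded and
$\sum_k\|u^k-\bar u\|^2<\infty$. A cluster point $y^*$ of $y^k$
therefore has $U(y^*)=\bar u$, so $G(y^*)=y^*$. By (\ref{nonexp}),
$\|y^k-y^*\|$ is nonincreasing, and hence tends to zero.
\end{proof}

This convergence is also exponential. The argument below is a special
case of one which Lins \cite{Lins} gave for piecewise affine
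nonexpansive maps. It avoids the restricted strong convexity estimate
of \cite{LY}, but unlike \cite{LY} it gives no explicit constants.

\begin{theorem}
There are $C>0$ and $\theta\in(0,1)$ such that
$\|u^k-\bar u\|\le C\theta^k$ for all $k$.
\end{theorem}

\begin{proof}
Scalar shrinkage is affine on a small interval to each side of any
point. So for small $h$ we have $G(y^*+h)=y^*+H(h)$, where
$H:R^m\to R^m$ satisfies $H(th)=tH(h)$ for $t\ge0$. By (\ref{nonexp})
and scaling, $H$ is $1$-Lipschitz on $R^m$. Thus $\|H^j(h)\|$ is
nonincreasing in $j$, and its limit $\ell(h)$ is a $1$-Lipschitz
function of $h$.

The set $\{h:\|h\|=1,\ \ell(h)=0\}$ is compact, and the increasing
open sets $\{h:\|H^j(h)\|<1/2\}$, $j\ge1$, cover it. So one of them,
with $j=N$ say, contains it. By scaling, $\|H^N(h)\|\le\|h\|/2$
whenever $\ell(h)=0$. For large $k$ this applies to $h=y^k-y^*$,
because $H^j(h)=y^{k+j}-y^*\to0$. Hence $\|y^k-y^*\|=O(2^{-k/N})$, and
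the claim follows since $U$ is Lipschitz.
\end{proof}

\section{Examples}

We check that the step size condition, and the distinction between $S$
and $V$, are needed in Theorem \ref{main}.

\subsection{The Step Size}

Take $A=(1\ \ 0)$, $f=1$, $\mu=1/4$ and $\delta=2=2/\|A\|^2$. For
$k\ge1$ the iterates alternate between $(3/2,0)$ and $(1/2,0)$. The
signs are fixed, but $u^k$ does not converge. So the upper bound in
(\ref{step}) cannot be dropped, or even relaxed to allow equality.

\subsection{The Location of the Minimizer}

Take
\[
A=\begin{pmatrix}1&1&0\\0&1&0\end{pmatrix},\qquad
\delta=\mu=\frac12,\qquad s=(1,1,0).
\]
Here $\|A\|^2=(3+\sqrt5)/2$, so (\ref{step}) holds.

For $f=(1,0)$ we get $u^1=(1/4,1/4,0)$. If $u^k=(1-a,b,0)$ with
$a,b\in(0,1)$, one step replaces $(a,b)$ by $((a+b)/2,\,a/2)$. This
linear map preserves $(0,1)^2$ and has eigenvalues $(1\pm\sqrt5)/4$.
So $u^k\in S$ for all $k\ge1$, while $u^k\to u^*=(1,0,0)\notin S$. The
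infimum of $\|Au-f\|$ over $S$ is zero and is not attained.

For $f=(1,-1/4)$ the iterates $u^1=(1/4,1/8,0)$ and
$u^2=(9/16,1/4,0)$ lie in $S$, and the only minimizer over $V$ is
$u^*=(5/4,-1/4,0)$. Thus on a finite interval $u^*$ can even lie
outside $\overline S$.

\section{Conclusion}

While its signs are fixed, linearized Bregman iteration moves in an
affine space on which $A$ is one-to-one. Choosing the least squares
solution in that space at the outset reduces the exponential decay
theorem of \cite{OMDY} to Pythagoras, Cauchy--Schwarz and the
expansion of a square. The resulting rate depends only on $A$,
$\delta$ and the support, and it holds from the first step of each
interval of fixed signs.

\end{document}
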